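# The Value of Regrowth in Gradual Pruning: Exact Limits from the Geometric and Logarithmic Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual pruning changes a mask a few weights at a time while trying to keep the loss small. We determine how small it can be kept, both with and without regrowth of pruned weights. We consider a linearized network with $n$ outputs and $d\gg n$ weights, whose Jacobian has independent Gaussian columns with covariance eigenvalues $\sigma_1,\dots,\sigma_n$. The least possible peak squared error on the way to any fixed sparsity is

$$\frac{1+o(1)}{8\log(d/n)}\sum_{i,j}\frac{\sigma_i\sigma_j}{\mathsf M(\sigma_i,\sigma_j)},$$

where $\mathsf M$ is the **geometric mean** if pruning is irreversible and the **logarithmic mean** if regrowth is allowed. The lower bounds allow unlimited computation and arbitrarily large populations of masks. Both limits are attained in polynomial time. Consequently, regrowth helps exactly when the limiting spectrum is not flat, and its largest benefit at condition number $\kappa$ is a factor asymptotic to $\pi^{-2}\log\kappa$. Optimal masks have negligible error on this scale, so no gradual method can follow them.

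## 1 Introduction

Finding the best sparse subnetwork of a trained model is a hard combinatorial problem. A common response is to raise the sparsity slowly and obtain each mask by a small change to the previous one (Zhu & Gupta, 2018). Mo et al. (2023) described this process by a differential equation for one mask. Mo et al. (2025) replaced that mask by a population, which they evolve by a Fokker-Planck-Kolmogorov (FPK) equation. Their aim is to carry the optimal subnetworks from one sparsity level to the next by local transitions.

*How good can a subnetwork remain if it may only change gradually?* Analyzing a particular pruner cannot settle this, because a better score or a larger population might always improve on it. One needs a bound that holds for every path of masks, together with a path that meets it.

*Does the answer change if pruned weights may return?* Nested masks give one model that serves every sparsity level (Cuadrado Ávila et al., 2026), while many successful pruners rely on regrowth (Guo et al., 2016; Evci et al., 2020). Lower bounds with regrowth are difficult. A path may be exponentially long, and it may prune weights temporarily just to cross a barrier.

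We answer both questions exactly in a Gaussian model of the quadratic pruning objective.

**Contributions.** 1) We determine the limit of nested pruning and attain it by scoring weights with the *square root* of the Hessian (Section 4.2). 2) We determine the limit under unrestricted regrowth and attain it with $O(d)$ mask changes (Section 4.3). 3) We compute the largest possible benefit of regrowth, show that any benefit requires $\Omega(d)$ regrowth steps, and prove that optimal masks cannot be followed (Section 5).

## 2 Related Work

Second-order pruners minimize a quadratic model of the loss, often with a low-rank Hessian built from far fewer gradients than there are weights (Singh & Alistarh, 2020; Benbaki et al., 2023). Guarantees are known for particular methods, such as greedy selection of neurons (Ye et al., 2020). Srinivas et al. (2022) motivate regrowth by comparing projected gradient descent with one-shot pruning. Our comparison is between the best possible methods of each kind. The quantity $(\operatorname{tr}H^{1/2})^2$ in our nested limit also appears in the rounding guarantee of Chee et al. (2023).

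The closest mathematical work concerns the binary perceptron. Abbe et al. (2022) construct connected solution clusters of large diameter at low constraint density, and our regrowth algorithm adapts their multiscale interpolation. Barbier (2026) studies low-loss paths by methods of statistical physics. Gamarnik et al. (2022) prove barriers for stable algorithms, and Huang et al. (2026) characterize the outputs of Lipschitz algorithms by stochastic control. Those barriers restrict the algorithm, whereas ours restrict only the path. Fiedler et al. (2026) derive a control problem with an $L^2$ drift constraint for online vector balancing. A constraint of that type arises here from the freedom to choose the pruning order.

Our nested pruner uses the soft local time coupling of Popov & Teixeira (2015). Our lower bound with regrowth is inspired by monotonicity theorems in graph searching (LaPaugh, 1993; Bienstock & Seymour, 1991), although it does not use them.

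## 3 Preliminaries

**Basic Notations.** The Euclidean norm is $|\cdot|_2$. On $\mathbb R^n$ we write $\langle x,y\rangle=x^\top y/n$, $\|x\|^2=\langle x,x\rangle$ and $\overline{\operatorname{tr}}A=\operatorname{tr}A/n$. All limits are taken with

$$n\to\infty,\qquad d/n\to\infty,\qquad \log d=n^{o(1)}.$$

We abbreviate "with probability tending to one" by w.h.p., and set

$$\ell=\log(d/n),\qquad b=n/\ell .$$

**Neural Pruning.** As in the objective of Mo et al. (2025), the weights are fixed and only the mask is chosen. We identify a mask with its set $S\subset[d]$ of pruned weights. In a linearized network, pruning $S$ changes the $n$ calibration outputs by $J\mathbf 1_S$ for a matrix $J\in\mathbb R^{n\times d}$. The normalized loss is

$$L(S)=\frac{|v+J\mathbf 1_S|_2^2}{nb},$$

where $v$ is the residual of the dense model. The choice $v=0$ asks the subnetwork to reproduce the dense outputs.

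**The Gaussian Model.** The columns of $J$ are independent $N(0,\Sigma)$ vectors. The eigenvalues $\sigma_i$ of $\Sigma$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and their empirical distribution converges to a law $\nu$. The nonzero eigenvalues of the Hessian $H=J^\top J$ are then $(1+o(1))d\sigma_i$. Algorithms know $\Sigma$ and use real arithmetic.

After a rotation, $\Sigma$ is diagonal and the columns are $\Sigma^{1/2}g_j$, with $g_j$ standard Gaussian. In terms of the whitened error $y(S)=\Sigma^{-1/2}(v+J\mathbf 1_S)/\sqrt b$, we have $L=\langle y,\Sigma y\rangle$.

## 4 Methodology

We first state the two limits, then describe the ideas and algorithms behind each. Complete proofs are in Appendix A.

### 4.1 The Limits of Gradual Pruning

**Definition 1 (Gradual Paths).** A *$\delta$-path* is a sequence of masks $S^0,S^1,\dots$ with $|S^k\triangle S^{k+1}|\le\delta b$. It is *nested* if $S^k\subset S^{k+1}$ for every $k$. Its *diameter* is $\max_{k,k'}|S^k\triangle S^{k'}|$. A *flip* prunes or regrows one weight.

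Define

$$\Lambda_{\rm geo}=\frac18\Big(\int\sqrt\sigma\,d\nu\Big)^2,\qquad \Lambda_{\log}=\frac18\iint\sigma\sigma'\,\frac{\log\sigma-\log\sigma'}{\sigma-\sigma'}\,d\nu(\sigma)\,d\nu(\sigma'),$$

where the second integrand equals $\sigma$ on the diagonal.

**Theorem 1 (Exact Limits of Gradual Pruning).** *Fix $t\in(0,1)$ and $\varepsilon>0$. There are constants $\delta,C>0$ such that the following statements hold w.h.p.*

*(a) For all $v$, every nested $\delta$-path of diameter greater than $Cb$ contains a mask with $L\ge\Lambda_{\rm geo}-\varepsilon$.*

*(b) For $v=0$, a polynomial-time algorithm finds a nested path of single flips from the dense model to sparsity $t$ on which $L\le\Lambda_{\rm geo}+\varepsilon$ throughout.*

*(c) For all $v$, every $\delta$-path of diameter greater than $Cb$ contains a mask with $L\ge\Lambda_{\log}-\varepsilon$.*

*(d) For $v=0$, a polynomial-time algorithm finds a path of at most $Cd$ single flips from the dense model to sparsity $t$ on which $L\le\Lambda_{\log}+\varepsilon$ throughout.*

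**Remark 1.** In (a) and (c), the residual, the starting mask and the path may all depend on $J$. Since $Cb=o(d)$, the barrier recurs in every fixed interval of sparsities. If a population of masks evolves by steps of at most $\delta b$ flips, then the ancestry of each member is a $\delta$-path. The bounds therefore hold regardless of population size, interaction or resampling.

**Remark 2.** The following heuristic explains the constants. Each weight in a batch of order $b$ is selected with about $\ell$ nats of freedom. Shifting the mean of a selected column to $\beta/\sqrt b$ costs $\ell\|\beta\|^2/2$ nats. If $b$ pruned weights count as one unit of time, the densities of the whitened errors should thus obey the controlled FPK equation

$$\dot\rho_i=\tfrac12\rho_i''-(\beta_i\rho_i)',\qquad \frac1n\sum_i\int\beta_i^2\rho_i\le2.$$

Its best *stationary* loss is $\Lambda_{\rm geo}$. Its best *terminal* loss over a long horizon is $\Lambda_{\log}$, because different eigenspaces can be corrected at different times. Regrowth lets a pruner keep rebuilding its final corrections, and so maintain the terminal value.

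### 4.2 Nested Pruning and the Geometric Mean

Algorithm 1 takes a positive diagonal matrix $K$ and realizes the drift $\beta=-Ky$. Each weight accumulates an exposure and is pruned when the exposure reaches a random threshold. Put $t_k=t+k(1-t)/4$ for $k=1,2,3$. The indices above $t_3d$, called the *reserve*, are never inspected.

**Algorithm 1 (Nested Pruner).** The inputs are $K$ and a step size $h$.

1. Draw $N\sim\mathrm{Poisson}(t_2d)$, and abort if $N>t_3d$. Draw independent uniform $U_1,\dots,U_N\in[0,1]$. Set $S=\varnothing$, $\omega=hb/(t_2d)$ and $\mathcal E_0=0$.
2. For $r=1,\dots,M=\lceil t_1d/(hb)\rceil$, set
$$\mu_r=-Ky(S)/\sqrt b,\qquad \mathcal E_r(x)=\mathcal E_{r-1}(x)+\omega e^{\mu_r^\top x-|\mu_r|_2^2/2}.$$
Prune, one at a time, all $j\le N$ with $\mathcal E_{r-1}(g_j)<U_j\le\mathcal E_r(g_j)$.
3. Stop as soon as $|S|=\lfloor td\rfloor$.

**Proposition 1 (Loss of the Nested Pruner).** *Let $v=0$. Suppose that the diagonal entries of $K$ lie in a fixed interval $[k_-,k_+]\subset(0,\infty)$ and that $\limsup\overline{\operatorname{tr}}K<4$. Fix $\varepsilon>0$ and finitely many bounded deterministic diagonal matrices $Q\succeq0$. For sufficiently small fixed $h$, w.h.p. Algorithm 1 reaches sparsity $t$, and all its masks satisfy*

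$$\langle y,Qy\rangle\le\tfrac12\overline{\operatorname{tr}}(QK^{-1})+\varepsilon .$$

Taking $Q=\Sigma$ and $K=(4-\varepsilon')\Sigma^{1/2}/\overline{\operatorname{tr}}\Sigma^{1/2}$ with $\varepsilon'$ small gives Theorem 1(b). The proposition is proved in Appendix A.4.

**Remark 3.** Since $JJ^\top\approx d\Sigma$, this choice essentially scores weights by the gradient of $\mathbf 1_S^\top H^{1/2}\mathbf 1_S$. Scoring by the gradient of the loss corresponds to $K\propto\Sigma$. Proposition 1 then gives $\frac18\int\sigma\,d\nu$, which is the formula in the abstract with the *harmonic* mean.

### 4.3 Regrowth and the Logarithmic Mean

Let $F(s)=\int\sigma/(1+s\sigma)\,d\nu$. For $\tau\ge0$, define $s(\tau)$ by $4\tau=\int\log(1+s\sigma)\,d\nu$, and put

$$\lambda(\tau)=\tfrac12F(s(\tau)),\qquad A_\tau=\Sigma(I+s(\tau)\Sigma)^{-1}.$$

Then $s'=2/\lambda$, and $\lambda$ decreases to zero. Direct calculation gives

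$$A_0=\Sigma,\quad \frac{dA_\tau}{d\tau}=-\frac2\lambda A_\tau^2,\quad \overline{\operatorname{tr}}A_\tau=2\lambda+o(1),\quad \int_0^\infty\!\lambda\,d\tau=\frac18\int_0^\infty\! F^2ds=\Lambda_{\log}.\tag{1}$$

**The lower bound.** A long nested path of low loss supplies more statistical evidence against the independence of the columns than the number of such paths can explain. A general path need not do so, because it may revisit weights or make useless detours. We maintain a short record of evidence, called a *certificate*. After every step we discard a suffix of the certificate and rebuild it from the current mask. We show that this can always be done while keeping every partial sum of net evidence above a fixed level. A union bound then limits the size of the certificate, and hence the diameter of the path.

**The algorithm.** Round the eigenvalues up to finitely many values $\bar\sigma_u$, with coordinate projections $P_u$ and limiting proportions $\pi_u$. For this rounded spectrum, define

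$$a_u(\tau)=\frac{\bar\sigma_u}{1+s(\tau)\bar\sigma_u},\qquad V_u(\tau)=\frac{\pi_u}{a_u(\tau)^2}\int_\tau^\infty a_u^2,\qquad \gamma_u=\frac{2a_u\sqrt{V_u}}{\lambda}.\tag{2}$$

Fix a horizon $T=mh$, and let $p=\lfloor hb\rfloor$ and $\tau_i=T-(i-1)h$. A reserve column $g_j$ *fits* $z\in\mathbb R^n$ at level $i$ if

$$g_j^\top P_uz\le-(1-h)\gamma_u(\tau_i)\sqrt\ell\,|P_uz|_2\quad\text{for every }u.\tag{3}$$

**Algorithm 2 (Regrowth Pruner).** The mask is $B_0\cup\dots\cup B_m$, and $y_i=y(B_0\cup\dots\cup B_i)$. Initially all $B_i$ are empty. For $i\ge1$, set $z_i=0$ and choose disjoint targets $B_i^*$ of $p$ reserve indices. Repeat these steps until sparsity $t$ is reached.

1. For each $i\ge1$ with $\|y_{i-1}-z_i\|>h$, reset $z_i=y_{i-1}$. Choose a new target $B_i^*$ of $p$ reserve columns that fit $z_i$ at level $i$ and belong to no current block or target.
2. If $B_i\ne B_i^*$ for some $i\ge1$, take the largest such $i$. Add one index of $B_i^*\setminus B_i$ to $B_i$, and regrow one index of $B_i\setminus B_i^*$ if there is one.
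3. Otherwise, advance $B_0$ by one flip along the path of Algorithm 1 with $K=(4-\varepsilon')I$.

Appendix A.5 proves that suitable parameters give Theorem 1(d).

## 5 Consequences

**Proposition 2 (Value of Regrowth).**

*(i) We have $\Lambda_{\log}\le\Lambda_{\rm geo}$, with equality exactly when $\nu$ is a point mass.*

*(ii) The supremum of $\Lambda_{\rm geo}/\Lambda_{\log}$ over laws on $[1,\kappa]$ is $(1+o(1))\pi^{-2}\log\kappa$ as $\kappa\to\infty$.*

*(iii) Given $t$ and $\varepsilon$, there are $c,\delta>0$ such that w.h.p. every $\delta$-path from the dense model to sparsity $t$ with $L\le\Lambda_{\rm geo}-\varepsilon$ throughout makes at least $cd$ regrowth flips.*

**Proposition 3 (Optimal Masks).** *For $v=0$ and fixed $t\in(0,1)$, we have $\min_{|S|=\lfloor td\rfloor}L(S)\to0$ in probability.*

Both are proved in Appendix A.6.

**Remark 4.** Proposition 3 and Theorem 1(c) show that optimal masks at different fixed sparsities are separated by barriers of diverging relative height. The convergence result of Mo et al. (2025) concerns a relaxed problem under regularity assumptions. In the present model, the corresponding picture for binary masks fails for every population size.

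## 6 Conclusions

In the Gaussian model, gradual pruning has two exact limits, and polynomial-time algorithms reach both. Larger populations and more computation do not improve them. The benefit of regrowth is the gap between the geometric and logarithmic means of the spectrum.

The results are asymptotic, and we report no experiments. The constant in Theorem 1(d) grows very quickly as $\varepsilon\to0$. We do not treat retraining, columns of unequal scale, or steps much larger than $b$.

## A Theoretical Results

All auxiliary parameters are fixed before $n\to\infty$. Besides standard concentration inequalities, we use three results.

- **Kahane (1985).** Let $X,X'$ be centered Gaussian vectors with $\mathbb EX_iX_k\le\mathbb EX_i'X_k'$ for all $i,k$. For weights $c_i\ge0$ and convex $f$ of polynomial growth,
$$\mathbb Ef\Big(\sum c_ie^{X_i-\mathbb EX_i^2/2}\Big)\le\mathbb Ef\Big(\sum c_ie^{X_i'-\mathbb EX_i'^2/2}\Big).$$
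- **Von Bahr & Esseen (1965).** For independent centered $X_i$ and $1\le\alpha\le2$, we have $\mathbb E|\sum X_i|^\alpha\le2\sum\mathbb E|X_i|^\alpha$.
- **Relative VC inequality (Anthony & Shawe-Taylor, 1993).** Let $P_N$ be the empirical measure of $N$ independent samples from $P$. For a class of sets with growth function $\Pi$, the probability that some member $E$ satisfies $P(E)-P_N(E)>x\sqrt{P(E)}$ is at most $4\Pi(2N)e^{-Nx^2/4}$.

### A.1 Sparse Sums and Certificates

A *signed set* $B$ is a subset of $[d]$ with a sign attached to each element. Write $\Delta(B)=b^{-1/2}\sum_{j\in B}\pm g_j$. For fixed $\tau>0$, the number of signed sets with $|B|\le\tau b$ is at most

$$(2ed/(\tau b))^{\tau b}=e^{(\tau+o(1))n}.\tag{4}$$

**Lemma 1 (Sparse Sums).** *Fix $\tau,\bar a>0$ and a family of $n^{O(1)}$ deterministic matrices $0\preceq A\preceq\bar aI$. W.h.p., all signed sets with $|B|\le\tau b$ satisfy $\|\Delta(B)\|\le\sqrt\tau+2\tau$. If $\tau\le1$, they also satisfy, for every $A$ in the family,*

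$$\Big|\langle\Delta(B),A\Delta(B)\rangle-\frac{|B|}b\,\overline{\operatorname{tr}}A\Big|\le8\bar a\tau^{3/2}.$$

*Proof.* For fixed $B$, we have $\Delta(B)=\sqrt{|B|/b}\,g$ with $g$ standard Gaussian. The function $\|A^{1/2}g\|$ is $\sqrt{\bar a/n}$-Lipschitz. It therefore differs from $\sqrt{\overline{\operatorname{tr}}A}$ by more than $2\sqrt{\bar a\tau}$ with probability at most $e^{-(2\tau-o(1))n}$. Take a union bound using (4). The case $A=I$, $\bar a=1$ gives the first claim, and squaring gives the second. ∎

Also, $\max_j\|g_j\|\le2$ w.h.p., so one flip changes $y$ by $o(1)$.

**Definition 2 (Certificate).** Fix $\eta,h\in(0,1/4]$ and put $p=\lfloor hb\rfloor$. Fix a deterministic set $\mathcal N\subset\mathbb R^n$ with $|\mathcal N|\le e^{C_0n}$ and a deterministic family $\mathcal W$ of $n^{O(1)}$ matrices containing $0$. A *certificate* consists of a point $y_0\in\mathcal N$ and a sequence of triples $(B_i,R_i,W_i)$ such that:

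- the blocks $B_i$ are disjoint signed sets with $p\le|B_i|\le2p$;
- $R_i\subset B_1\cup\dots\cup B_{i-1}$, with the same signs;
- $W_i\in\mathcal W$.

Its *size* is $\sum_i|B_i|/b$. With $w_i=-W_i(y_0+\Delta(R_i))$, the *gain* of a triple is

$$\mathrm{gain}_i=\langle w_i,\Delta(B_i)\rangle-\frac{|B_i|}b\Big(\frac{\|w_i\|^2}2+1+\eta\Big).\tag{5}$$

**Lemma 2 (No Large Certificate).** *Fix $G>0$ and let $C_1=(C_0+G+1)/\eta$. W.h.p., no certificate with size in $(C_1,C_1+1]$ has total gain at least $-G$.*

*Proof.* Fix a certificate of size $x$. The vector $w_i$ is determined by the columns in earlier blocks. Given those columns, $\Delta(B_i)\sim N(0,(|B_i|/b)I)$. Hence

$$\mathbb E\exp\Big(n\sum_i\mathrm{gain}_i\Big)=e^{-(1+\eta)xn}.$$

The total gain is thus at least $-G$ with probability at most $e^{(G-(1+\eta)x)n}$.

There are $O(1)$ blocks. As in (4), they can be chosen in $e^{(x+o(1))n}$ ways. The sets $R_i$ have $e^{O(b)}=e^{o(n)}$ choices. The block sizes and the matrices have polynomially many choices. The union bound is therefore at most $e^{(C_0+G-\eta C_1+o(1))n}$, which tends to zero. ∎

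The constant $C_1$ does not depend on $h$, so we may choose $h$ last.

**A common reduction.** Let $\Lambda$ be either limit, and assume $\varepsilon<\Lambda$. Suppose that a path has $L<\Lambda-\varepsilon$ throughout. Give index $j$ the sign $-$ if $j\in S^0$ and $+$ otherwise, and let $D^k=S^k\triangle S^0$. Then

$$y(S^k)=y(S^0)+\Delta(D^k),\qquad \|y(S^0)\|^2\le\Lambda/\sigma_-.$$

Let $\mathcal N$ be a sufficiently fine net of this ball. It has at most $e^{C_0n}$ points, where $C_0$ depends only on $\varepsilon$, $\Lambda$ and $\sigma_\pm$. Replace $y(S^0)$ by a nearest $y_0\in\mathcal N$, and write $y[D]=y_0+\Delta(D)$. We obtain

$$\langle y[D^k],\Sigma y[D^k]\rangle\le\Lambda-\varepsilon/2\quad\text{for all }k.\tag{6}$$

We take $\delta=h/2$ and $C=2C_1+2$. The next two proofs are deterministic on the events of Lemmas 1 and 2. Those events do not involve $v$ or $S^0$.

### A.2 Proof of Theorem 1(a)

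Define $\eta$ by $\Lambda_{\rm geo}-\varepsilon/4=(1-2\eta)\Lambda_{\rm geo}$, and let $G=2\Lambda_{\rm geo}/\sigma_-$. Put $A=\Sigma^{1/2}$, $f=\overline{\operatorname{tr}}A$ and $W_i=4A/f$.

Suppose that a nested path satisfying (6) has diameter greater than $Cb$. List its newly pruned weights in order and cut the list into blocks $B_i$ of size $p$. Stop when the total first exceeds $C_1b$. Let $R_i=B_1\cup\dots\cup B_{i-1}$.

Each $R_i$, including the union of all the blocks, is within $p$ flips of some $D^k$. For small $h$, Lemma 1 shows that its loss is at most $\Lambda_{\rm geo}-\varepsilon/4$. Since $f^2/8\to\Lambda_{\rm geo}$,

$$\|w_i\|^2/2=8\langle y[R_i],\Sigma y[R_i]\rangle/f^2\le1-2\eta+o(1).$$

Set $\Phi_i=\langle y[R_i],Ay[R_i]\rangle$. Expanding $\Phi_{i+1}$ and applying Lemma 1 gives

$$\langle w_i,\Delta(B_i)\rangle=\frac2f(\Phi_i-\Phi_{i+1})+2h+O(h^{3/2}).$$

Thus $\mathrm{gain}_i\ge(2/f)(\Phi_i-\Phi_{i+1})$ for small $h$. We have $f\ge\sqrt{\sigma_-}$ and $0\le\Phi_i\le\Lambda_{\rm geo}/\sqrt{\sigma_-}$. The total gain is therefore at least $-G$, contradicting Lemma 2. ∎

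### A.3 Proof of Theorem 1(c)

By (1), we can choose $T$ and $\eta$ with

$$(1-\eta)\int_0^T\lambda\ge\Lambda_{\log}-\varepsilon/4.$$

Put $G=2T+2$ and $\chi=\min\{1,\varepsilon/(8\lambda(0))\}$. Let $\mathcal W$ consist of $0$ and the matrices $2A_\tau/\lambda(\tau)$ for $\tau\in[0,T]\cap b^{-1}\mathbb Z$. Call a certificate *valid* if every partial sum of its gains is at least $-G$. It *covers* $D$ if the union of its blocks contains $D$.

**Lemma 3 (Trimming).** *Let $h$ be sufficiently small. Suppose that $D$ satisfies the bound in (6) and is covered by a valid certificate of size at most $C_1$. Then $D$ is covered by a valid certificate of size at most $C_1$ whose total gain is at least $-G+\chi$.*

*Proof.* If $|D|\le Tb+p$, cover $D$ by blocks of size $p$, padding the last one, and take $W_i=0$. The size is at most $T+2h\le C_1$. All partial sums are at least $-2(T+2h)\ge-G+\chi$. We now assume $|D|>Tb+p$.

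*Step 1: regrouping.* Read the given blocks backwards. Group consecutive blocks until the group contains at least $p$ elements of $D$, and then start a new group. Each group contains fewer than $3p$ elements of $D$. Keep as many groups as possible while their total number of elements of $D$ is at most $Tb$.

Let $E_1,\dots,E_q$ be the intersections of these groups with $D$, in forward order. Put

$$h_i=|E_i|/b,\qquad \tau_i=h_i+\dots+h_q,\qquad R_i=D\setminus(E_i\cup\dots\cup E_q).$$

Then $T-3h<\tau_1\le T$, $\tau_{q+1}=0$ and $R_{q+1}=D$. Let $\lambda_i=\lambda(\tau_i)$ and $W_i=2A_{\tau_i}/\lambda_i$. Define $\mathrm{gain}_i$ by (5) for the triple $(E_i,R_i,W_i)$.

*Step 2: a suffix with positive gain.* Write $y_i=y[R_i]$, $\Delta_i=\Delta(E_i)$ and $\Phi_i=\langle y_i,A_{\tau_i}y_i\rangle$. Lemma 1 gives $\|y_i\|=O(1)$ and $\|\Delta_i\|=O(\sqrt h)$. Here the constants may depend on $T$ and $C_1$, but not on $h$. By (1) and Lemma 1,

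$$\begin{aligned}\Phi_{i+1}-\Phi_i&=2\langle A_{\tau_i}y_i,\Delta_i\rangle+\frac{2h_i}{\lambda_i}\|A_{\tau_i}y_i\|^2+2\lambda_ih_i+O(h^{3/2})\\&=\lambda_i\big((1-\eta)h_i-\mathrm{gain}_i\big)+O(h^{3/2}).\end{aligned}$$

We have $\Phi_1\ge0$ and $\Phi_{q+1}\le\Lambda_{\log}-\varepsilon/2$. Summing over $i$ gives

$$\sum_i\lambda_i\,\mathrm{gain}_i\ge\varepsilon/4-O(\sqrt h)\ge\varepsilon/8.$$

Let $\Gamma_i=\sum_{k\ge i}\mathrm{gain}_k$, and let $i_*$ maximize $\Gamma_i$. Since $0<\lambda_1\le\dots\le\lambda_q\le\lambda(0)$, summation by parts shows that $\Gamma_{i_*}\ge\chi$. By maximality,

$$\sum_{k=i_*}^i\mathrm{gain}_k=\Gamma_{i_*}-\Gamma_{i+1}\ge0\qquad(i_*\le i\le q).\tag{7}$$

*Step 3: rebuilding.* Keep the original triples that precede group $i_*$, and append $(E_i,R_i,W_i)$ for $i\ge i_*$. The resulting blocks are disjoint and cover $D$, and their total size has not increased. Each $R_i$ is contained in the blocks before $E_i$. The retained prefix is valid. By (7), all later partial sums are at least $-G$, and the total is at least $-G+\chi$.

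It remains to split any $E_i$ with more than $2p$ elements. For fixed $w_i$, the gain (5) is additive over elements. Put the $p$ elements of largest gain first, and use the same $R_i,W_i$ for both parts. Both parts have admissible sizes. The first has gain at least $(p/|E_i|)\,\mathrm{gain}_i$. The new partial sum is thus at least a convex combination of its two neighbors, which preserves validity. ∎

Take $h\le\chi/2$. We prove by induction that each $D^k$ is covered by a valid certificate of size at most $C_1$. The empty certificate covers $D^0$.

Given a certificate for $D^k$, apply Lemma 3. At most $p$ elements of $D^{k+1}$ remain uncovered. Append a block of $p$ unused indices containing them, with $W=0$. Its gain is at least $-2h\ge-\chi$, so the certificate remains valid. Its size is at most $C_1+h$, and hence at most $C_1$ by Lemma 2.

It follows that $|D^k|\le C_1b$ for all $k$. The diameter is at most $2C_1b<Cb$. ∎

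### A.4 Proof of Proposition 1

*Step 1: an exact coupling.* Outside the abort event, whose probability tends to zero, the pairs $(g_j,U_j)$ agree with a Poisson process on $\mathbb R^n\times[0,1]$ of intensity $t_2d\cdot N(0,I)\otimes\mathrm{Leb}$. Extend this process to $\mathbb R^n\times[0,\infty)$, and call the points with $U>1$ *fictitious*.

Round $r$ explores the region $\mathcal E_{r-1}(x)<U\le\mathcal E_r(x)$. This region is disjoint from the earlier regions and is determined by their points. Given the past, it therefore contains $N_r\sim\mathrm{Poisson}(hb)$ points, whose first coordinates are independent $N(\mu_r,I)$ vectors. Their sum is $N_r\mu_r+\sqrt{N_r}Z_r$, where the $Z_r$ are independent standard Gaussian vectors. The number of fictitious points is conditionally Poisson with mean at most $hbq_r$, where

$$q_r=\mathbb P_{x\sim N(\mu_r,I)}(\mathcal E_r(x)>1).$$

Let $y_r$ be the error after round $r$, ignoring the stopping rule. We compare it with

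$$\bar y_r=(I-hK)\bar y_{r-1}+\sqrt hZ_r,\qquad \bar y_0=0.$$

For each coordinate $a$,

$$0\le\mathbb E\,\bar y_{i,a}\bar y_{k,a}\le\frac{(1-hk_-)^{|i-k|}}{K_{aa}(2-hK_{aa})}.\tag{8}$$

Since $M\le d=\exp(n^{o(1)})$, standard tail bounds give the following w.h.p., simultaneously for all rounds.

- We have $|N_r/(hb)-1|\le n^{-1/4}$. After subtracting $\mu_r$, the matrix of points of round $r$ has operator norm at most $3\sqrt n$.
- Each $\langle\bar y_i,Q\bar y_k\rangle$ is within $n^{-1/4}$ of its mean. This includes $Q=I$ and $Q=K^2$.
- If $q_r\le\ell^{-6}$, then round $r$ has at most $2b\ell^{-6}$ fictitious points.

On this event we show by induction that $\|y_r-\bar y_r\|\le\ell^{-2}$. Assume this for all earlier rounds. It suffices to prove $q_r\le\ell^{-6}$. Indeed, by the operator norm bound, the fictitious points and the fluctuation of $N_r$ then change the update by $O(\ell^{-3})$. Consequently,

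$$\|y_r-\bar y_r\|\le(1-hk_-)\ell^{-2}+O(\ell^{-3})\le\ell^{-2}.$$

*Step 2: recent rounds.* Note that $\mu_i^\top\mu_k=\ell\langle Ky_{i-1},Ky_{k-1}\rangle$. Put $R=\lceil\ell\rceil$. For small $h$, the induction hypothesis and (8) give a constant $c<2$ and $\zeta=\Theta(1/\ell)$ such that, for $i,k\le r$,

$$|\mu_i|_2^2\le c\ell,\qquad \mu_i^\top\mu_k\le\zeta\quad\text{if }|i-k|\ge R.\tag{9}$$

Write $x=\mu_r+g$ with $g$ standard Gaussian. The exponent of the $i$th term of $\mathcal E_r(x)$ is at most $c\ell/2+\mu_i^\top g$. Outside an event of probability $e^{-\Omega(\ell)}$, we have $\mu_i^\top g\le(2-c)\ell/4$ for all $r-R<i\le r$. Since $\omega\le e^{-\ell}$, these rounds then contribute $o(1)$ to $\mathcal E_r(x)$.

*Step 3: older rounds.* By (9), the other rounds contribute at most $e^\zeta Y$, where

$$Y=\omega\sum_{i\le r-R}e^{\mu_i^\top g-|\mu_i|_2^2/2}.$$

Split the indices into residue classes modulo $R$. Then $Y$ is the average of $R$ sums, each with weights $R\omega$ and total weight at most $t_1/t_2+o(1)$. Fix $\theta\in(t_1/t_2,1)$.

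Within each class, apply Kahane's inequality to $(\cdot-\theta)_+$. By (9), we may compare $\mu_i^\top g$ with $\sqrt\zeta\,\xi_0+\sqrt{c\ell}\,\xi_i$, where the $\xi_i$ are independent standard normals. The comparison sum is $e^{\sqrt\zeta\xi_0-\zeta/2}Y'$, where

$$Y'=R\omega\sum_ie^{\sqrt{c\ell}\,\xi_i-c\ell/2}.$$

Choose $\alpha\in(1,2]$ with $c\alpha<2$. The von Bahr–Esseen inequality gives

$$\mathbb E|Y'-\mathbb EY'|^\alpha=O\big((R\omega e^{c\alpha\ell/2})^{\alpha-1}\big)=e^{-\Omega(\ell)}.$$

A Gaussian tail bound gives $\mathbb E(e^{\sqrt\zeta\xi_0}\,\mathbb EY'-\theta)_+\le e^{-\Omega(\ell)}$. Combining these estimates and averaging over the classes yields $\mathbb E(Y-\theta)_+\le e^{-\Omega(\ell)}$. By Markov's inequality, $Y\le(1+\theta)/2$ outside an event of probability $e^{-\Omega(\ell)}$. Hence $q_r\le e^{-\Omega(\ell)}\le\ell^{-6}$, which closes the induction.

*Step 4: conclusion.* The $M$ rounds prune $(t_1-o(1))d>td$ weights. By (8), at the end of each round,

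$$\langle y_r,Qy_r\rangle\le\tfrac12\overline{\operatorname{tr}}(QK^{-1})+O(h)+o(1).$$

Within a round, Lemma 1 bounds the additional error by $O(\sqrt h)$. Choosing $h$ small proves the claim. Each round takes $O(nd)$ operations. ∎

### A.5 Proof of Theorem 1(d)

*Step 1: the target profile.* Round the eigenvalues up to a fine grid whose points are not atoms of $\nu$, keeping the whitened columns unchanged. This can only increase the loss, and it changes $\Lambda_{\log}$ by an arbitrarily small amount. It suffices to treat the rounded spectrum.

From the definitions, $a_u'=-2a_u^2/\lambda$ and $2\lambda=\sum_u\pi_ua_u$. Hence $(\lambda^2)'=-2\sum_u\pi_ua_u^2$, and (2) gives $\sum_ua_u^2V_u=\lambda^2/2$. It follows that

$$\sum_u\gamma_u^2=2,\qquad -V_u'=\pi_u-2\gamma_u\sqrt{V_u},\qquad -\Big(\sum_ua_uV_u\Big)'=\lambda.\tag{10}$$

As $\tau\to\infty$, we have $a_u'/a_u\to-4$, so $V_u\to\pi_u/8$. Integrating the last identity in (10) gives

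$$\sum_u\bar\sigma_uV_u(0)=\Lambda_{\log}.\tag{11}$$

Fix $\varepsilon_1>0$. Choose $T$ so large that $V_u(T)\ge\pi_u/8-\varepsilon_1$ for every $u$. By Proposition 1, the parameters of Algorithm 1 can be chosen so that the path of $B_0$ satisfies

$$\|P_uy_0\|^2\le V_u(T)+2\varepsilon_1.\tag{12}$$

*Step 2: targets always exist.* Condition (3) defines an intersection of a bounded number of half-spaces with orthogonal normals. By (10), its Gaussian measure is at least

$$e^{-(1-h)^2\ell-O(\log\ell)}\ge e^{-(1-h)\ell}.$$

On at most $2d$ points, the growth function of such intersections is $e^{O(n\ell)}$. Apply the relative VC inequality to the $\Omega(d)$ reserve columns with $x=\frac12e^{-(1-h)\ell/2}$. The failure probability is at most $\exp(O(n\ell)-\Omega(ne^{h\ell}))=o(1)$. Thus w.h.p., for every $z$ and every level, at least $n$ reserve columns fit. At most $2mp=o(n)$ belong to current blocks or targets, so every reset succeeds.

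*Step 3: the loss.* The vector $y_{i-1}$ changes only when a level below $i$ moves, and this requires $B_i=B_i^*$. While level $i$ is first being filled, we therefore have $y_{i-1}=0$. Afterwards, between iterations, $|B_i|=p$ and $B_i$ is a union of at most two parts. Each part fits a vector within distance $h+o(1)\le2h$ of $y_{i-1}$.

If all columns of $E$ fit $z$ at level $i$, then (3) gives

$$\langle P_uz,\Delta(E)\rangle\le-(1-h)\gamma_u(\tau_i)\frac{|E|}b\|P_uz\|.$$

By Lemma 1, replacing $z$ by $y_{i-1}$ costs $O(h^{3/2})$. Fix $u$ and put $X_i=\|P_uy_i\|^2$. Expanding the square gives, at every iteration,

$$X_i\le X_{i-1}+h\big(\pi_u-2\gamma_u(\tau_i)\sqrt{X_{i-1}}\big)+O(h^{3/2}).$$

This also holds during the initial filling. To absorb the factor $1-h$, we used $X_i=O(1+T)$, which follows by first dropping the negative term. The implied constants do not depend on $h$.

Let $x_i=X_i-V_u(T-ih)$. If $x_{i-1}\ge0$, then (10) gives $x_i\le x_{i-1}+O(h^{3/2})$. If $x_{i-1}<0$, then $x_i\le O(h)$. By (12), we conclude that $x_m\le2\varepsilon_1+O(\sqrt h)$. Equation (11) now yields

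$$L\le\Lambda_{\log}+\big(2\varepsilon_1+O(\sqrt h)\big)\sum_u\bar\sigma_u.$$

Choose $\varepsilon_1$ small, and then $h$ small. The mask between the two flips of an iteration has only $o(1)$ additional loss.

*Step 4: the number of flips.* Before each reset of level $i$, the vector $y_{i-1}$ has moved by more than $h$ since the previous reset or the start. By Lemma 1, this requires more than $h^2b/4$ flips at levels below $i$. Each reset causes at most $2p$ flips at level $i$. If $N_i$ counts the flips at levels $0,\dots,i$, then

$$N_0\le d,\qquad N_i\le(1+8/h)N_{i-1}+p.$$

The algorithm therefore reaches sparsity $t$ after $O(d)$ flips. Each iteration takes $O(nd)$ operations. ∎

### A.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $\rho$ be the law of $\log\sigma$ under the probability measure proportional to $\sqrt\sigma\,d\nu$. Then

$$\frac{\Lambda_{\log}}{\Lambda_{\rm geo}}=\iint k(x-x')\,d\rho(x)\,d\rho(x'),\qquad k(x)=\frac{x/2}{\sinh(x/2)}.$$

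Since $k\le1$ with equality only at zero, (i) follows.

For (ii), put $D=\log\kappa$. Every probability measure $\rho$ on $[0,D]$ arises in this way. We have $k=f*f$ for $f(x)=\frac12\operatorname{sech}(x/2)$, and $\int f=\pi$. For uniform $\rho$, the ratio is at most $D^{-1}\int k=\pi^2/D$. For any $\rho$, the Cauchy–Schwarz inequality on $[-\sqrt D,D+\sqrt D]$ shows that the ratio is

$$\int(f*\rho)^2\ge\frac{(\pi-o(1))^2}{D+2\sqrt D}.$$

For (iii), take $\delta\le1$ and $C$ from Theorem 1(a) with accuracy $\varepsilon/2$. Cut the path when its cardinality first reaches successive multiples of $(C+2)b$. This gives $\Omega(d/b)$ stretches, each with net growth greater than $Cb$. Fix a small $\delta'>0$. If there are fewer than $cd$ regrowth flips and $c$ is small enough, one stretch contains at most $\delta'b$ of them.

The running unions of the masks in that stretch form a nested $\delta$-path of diameter greater than $Cb$. Each union is within $\delta'b$ flips of an original mask. By Lemma 1, its loss is below $\Lambda_{\rm geo}-\varepsilon/2$ when $\delta'$ is small. This contradicts Theorem 1(a). ∎

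*Proof of Proposition 3.* Fix a small $\varepsilon>0$ and put $q=\lfloor b/\varepsilon\rfloor$. Run Algorithm 1 with $K=I$ until $\lfloor td\rfloor-q$ weights are pruned. Its error $y$ is independent of the reserve and satisfies $\|y\|\le1$ w.h.p. Condition on such a $y$.

For each $q$-subset $B$ of the reserve, let

$$Z_B=\exp\big(-n\|y+\Delta(B)\|^2/(2\varepsilon^2)\big).$$

With $V=q/b+\varepsilon^2$, we have $\mathbb EZ_B=(\varepsilon^2/V)^{n/2}e^{-n\|y\|^2/(2V)}$. If $|B\cap B'|=k$ and $\varrho=k/(bV)$, a Gaussian integral gives

$$\frac1n\log\frac{\mathbb EZ_BZ_{B'}}{(\mathbb EZ_B)^2}=-\frac12\log(1-\varrho^2)+\frac{\varrho\|y\|^2}{V(1+\varrho)}\le\frac kq\Big(\frac12\log\frac V{\varepsilon^2}+1\Big)\le\frac k{2b}.$$

The first inequality uses convexity of $-\log(1-\varrho^2)$, and the second holds for small $\varepsilon$.

For two independent uniform $q$-subsets, $\mathbb Ee^{k\ell/2}\le\exp(O(q^2e^{\ell/2}/d))=e^{o(n)}$. The Paley–Zygmund inequality, applied to $\sum_BZ_B$, shows that with probability at least $e^{-o(n)}$,

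$$\min_B\|y+\Delta(B)\|^2\le\varepsilon^2\big(\log(V/\varepsilon^2)+2\big).$$

The quantity $\min_B\|y+\Delta(B)\|$ is $(\varepsilon n)^{-1/2}$-Lipschitz in the Gaussian entries. By concentration, the same bound holds w.h.p. up to $o(1)$. Finally, use $L\le\sigma_+\|y+\Delta(B)\|^2$ and let $\varepsilon\to0$. ∎
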